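\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\begin{document}

\title{Recoverability from two Uhlmann fidelities, and reversibility from two measured divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel that preserves the sandwiched R\'enyi relative entropy of an order $\alpha\in(1/2,\infty)$ is reversible, and Gao and Wilde made this statement quantitative. It is false at the endpoint $\alpha=1/2$, the Uhlmann fidelity, because a single measurement preserves the fidelity. We show that two fidelities suffice. If a channel on a $d$-dimensional system increases the sum of the root fidelities of $\rho$ and $\sigma$ with their midpoint by $\delta$, then the universal rotated Petz map of the midpoint recovers both states up to trace distance $2(d^2\delta)^{1/8}$. For large $d$ and small $d^2\delta$, this rate is optimal up to a constant, even among all recovery channels. The exact statement ($\delta=0$) holds on separable Hilbert spaces but fails in general von Neumann algebras. For faithful states in finite dimensions, we also prove that a channel is reversible if it preserves the measured relative entropy, or a measured R\'enyi divergence of an order in $(1/2,\infty)$, in both directions. The same holds if it preserves a monotone metric in the direction $\rho-\sigma$ at both $\rho$ and $\sigma$. This includes the SLD Fisher information, and the RLD metric is the only exception.
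\end{abstract}

\tableofcontents

\section{Introduction}

The quantum relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ does not increase under a quantum channel $\Phi$. Petz proved that, when finite, it is preserved exactly when $\Phi$ is \emph{reversible} (or \emph{sufficient}) for $\rho$ and $\sigma$, meaning that some channel $R$ satisfies
\[
(R\circ\Phi)(\rho)=\rho,\qquad (R\circ\Phi)(\sigma)=\sigma
\]
\cite{Pet86,Pet88,JP06}. The theorem is stable. Following Fawzi and Renner \cite{FR15}, it was shown that a small loss of relative entropy implies approximate recovery by a rotated Petz map \cite{Wil15}, and by a universal average of such maps \cite{JRSWW18}. Carlen and Vershynina treated the unrotated map \cite{CV20}, and Yang recently gave an exact formula for the loss \cite{Yang26}.

Which other distinguishability measures detect reversibility? The sandwiched R\'enyi relative entropies $\widetilde D_\alpha$ do so for $\alpha\in(1/2,\infty)$ \cite{Jen17,Jen21}; see \cite{JvL26} for $\alpha$-$z$ divergences and positive maps. Gao and Wilde \cite{GW} proved recovery estimates throughout this range, and more generally for regular optimized $f$-divergences, and carried them over to von Neumann algebras. Their method needs an integral representation of $f$ whose measure is spread over an interval. Similar conditions on a representing measure appear in the reversibility theorems for monotone metrics \cite{Jen12,GLMR24}.

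The Uhlmann fidelity, the measured R\'enyi divergences and the symmetric logarithmic derivative (SLD) Fisher information lie outside this theory. Each of them is attained by a measurement, and a measurement cannot be reversed on two noncommuting states \cite{BCFJS96}. Accordingly, \cite[Section 4.3]{GW} excludes the endpoints $\alpha=1/2$ and $\alpha=\infty$, citing counterexamples from \cite{HM17}, and \cite{GLMR24} shows that the SLD Fisher information does not characterize sufficiency of a family of states. There are criteria phrased in terms of measurements, but they use the whole continuum of Neyman--Pearson tests \cite{Jen24,vLW26,HMT26}.

We show that the obstruction disappears once \emph{two} such quantities are preserved. For the fidelity, consider
\begin{equation}\label{eq:J}
J(\rho,\sigma)\coloneqq\sqrt F(\rho,\tau)+\sqrt F(\sigma,\tau),\qquad \tau\coloneqq\frac{\rho+\sigma}2 .
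\end{equation}
The two optimal measurements are those of positive operators $\Lambda_\rho,\Lambda_\sigma$ with $\rho=\Lambda_\rho\tau\Lambda_\rho$ and $\sigma=\Lambda_\sigma\tau\Lambda_\sigma$. Hence
\begin{equation}\label{eq:PF}
\tau=\tfrac12\left(\Lambda_\rho\tau\Lambda_\rho+\Lambda_\sigma\tau\Lambda_\sigma\right).
\end{equation}
This is a Perron--Frobenius equation for a completely positive map, in the sense of \cite{EHK78}. It suggests that the two observables determine the two states, up to a part that carries no information. We make this quantitative and determine how far it goes.

\section{Summary of results}

\begin{enumerate}
\item We prove a recovery theorem at the endpoint $\alpha=1/2$. For states on a $d$-dimensional space and a channel with finite-dimensional output,
\begin{equation}\label{eq:intro}
J(\Phi(\rho),\Phi(\sigma))-J(\rho,\sigma)\ \ge\ \frac{1}{224\,d^2}\left(\frac12\left\|\rho-R^u_{\Phi,\tau}(\Phi(\rho))\right\|_1\right)^8,
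\end{equation}
where $R^u_{\Phi,\tau}$ is the universal recovery map of \cite{JRSWW18} (Corollary~\ref{cor:pair}). No eigenvalue or spectral gap enters the bound. It follows from a version with a quantum reference system (Theorem~\ref{thm:main}), which also shows that, in finite dimensions, equality in strong subadditivity of order $1/2$ characterizes quantum Markov chains (Corollary~\ref{cor:markov}).

\item The exponent $8$ and the factor $d^2$ in \eqref{eq:intro} are simultaneously optimal, even if the recovery channel is chosen freely (Theorem~\ref{thm:sharp}). This separates the endpoint from the orders $\alpha\in(1/2,\infty)$, for which the estimates of \cite{GW}, applied to $\rho\le2\tau$, do not depend on the dimension.

\item Preservation of $J$ implies reversibility on separable Hilbert spaces (Corollary~\ref{cor:sep}), but not in general von Neumann algebras (Theorem~\ref{thm:vN}).

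\item For faithful states in finite dimensions, a channel is reversible if it preserves the measured R\'enyi divergences $D^{\mathbb M}_\alpha(\rho\|\sigma)$ and $D^{\mathbb M}_\beta(\sigma\|\rho)$, where $\alpha,\beta\in[1/2,\infty)$ are not both $1/2$ (Theorem~\ref{thm:measured}). In the same setting, every monotone metric except the right logarithmic derivative (RLD) metric detects reversibility from two values (Theorem~\ref{thm:metric}). Consequently, on convex sets of such states, Petz's theorem holds for every divergence whose Hessian is a monotone metric other than the RLD metric (Corollary~\ref{cor:convex}). The results in this item concern exact equality only.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fid} proves the recovery estimates, and Section~\ref{sec:two} treats measured divergences and metrics. Section~\ref{sec:sharp} constructs the extremal examples and passes to von Neumann algebras.

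\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are finite-dimensional unless stated otherwise. A channel $\Phi$ from $B$ to $C$ is a completely positive trace-preserving map. We write $\Phi(x)=\tr_E UxU^*$ with an isometry $U:B\to C\otimes E$, so that $\Phi^\dagger(y)=U^*yU$. Tensor factors of identity operators and identity maps are usually omitted.

\subsection{Uhlmann fidelity}

For positive operators, $\sqrt F(\rho,\sigma)\coloneqq\|\rho^{1/2}\sigma^{1/2}\|_1$ \cite{Uhl76}. It does not decrease under channels. The polar decomposition gives
\begin{equation}\label{eq:uhl}
\RE\tr(\xi^*\zeta)\le\sqrt F(\xi\xi^*,\zeta\zeta^*),
\end{equation}
and the identity $\tau^{1/2}\Lambda\tau\Lambda\tau^{1/2}=(\tau^{1/2}\Lambda\tau^{1/2})^2$ gives
\begin{equation}\label{eq:lik}
\sqrt F(\Lambda\tau\Lambda,\tau)=\tr(\tau\Lambda)\qquad\text{for }\Lambda\ge0 .
\end{equation}
By H\"older's inequality, $\frac12\|\xi\xi^*-\zeta\zeta^*\|_1\le\|\xi-\zeta\|_2$ whenever $\|\xi\|_2=\|\zeta\|_2=1$.

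\subsection{Measured divergences and monotone metrics}

The measured R\'enyi divergence $D_\alpha^{\mathbb M}(\rho\|\sigma)$ is the supremum, over all POVMs, of the classical R\'enyi divergence of the outcome distributions. Order $1$ is the measured relative entropy. For $\alpha\in[1/2,\infty)$, let $\varphi_\alpha(x)\coloneqq\int_1^xy^{-1/\alpha}\,dy$. The variational formulas of Berta, Fawzi and Tomamichel \cite{BFT17} can be written as
\begin{equation}\label{eq:BFT}
\frac{e^{(\alpha-1)D^{\mathbb M}_\alpha(\rho\|\sigma)}-1}{\alpha-1}=\sup_{w>0}\ \big\{\tr\rho\,\varphi_\alpha(w)-\tr\sigma(w-1)\big\},
\end{equation}
where the left side means $D_1^{\mathbb M}(\rho\|\sigma)$ if $\alpha=1$. For faithful states the supremum is attained. Indeed, for a fixed eigenbasis $(e_i)$ of $w$, the best eigenvalues are $(\bra{e_i}\rho\ket{e_i}/\bra{e_i}\sigma\ket{e_i})^\alpha$, and these stay in a compact subset of $(0,\infty)$. By the integral representations of powers and of the logarithm, the Fr\'echet derivative of $\varphi_\alpha$ at $w$ is
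\begin{equation}\label{eq:frechet}
T_{\alpha,w}(X)=\int_{[0,\infty)}(w+\lambda)^{-1}X(w+\lambda)^{-1}\,d\nu_\alpha(\lambda).
\end{equation}
Here $\nu_{1/2}$ is the point mass at $0$, and $d\nu_\alpha$ is a positive multiple of $\lambda^{1-1/\alpha}d\lambda$ for $\alpha>1/2$.

By Petz's classification \cite{Pet96,LR99}, the normalized monotone metrics on faithful states are
\begin{equation}\label{eq:metric}
\gamma_\rho(X)=\int_{[0,1]}\gamma^s_\rho(X)\,d\mu(s),
\end{equation}
where $X$ is Hermitian and traceless, $\mu$ is a probability measure, and
\begin{equation}\label{eq:metricvar}
\gamma^s_\rho(X)\coloneqq\sup_Z\ \big\{2\RE\tr(Z^*X)-s\tr(\rho ZZ^*)-(1-s)\tr(\rho Z^*Z)\big\}.
\end{equation}
For any $\rho\ge0$ the expression in braces is concave in $Z$, and its maximizers are exactly the solutions of
\begin{equation}\label{eq:stat}
X=s\rho Z+(1-s)Z\rho .
\end{equation}
A solution exists if $\rho$ is faithful. The SLD Fisher information is $\gamma^{1/2}$. If $\mu((0,1))=0$, then $\gamma$ is the RLD metric $\tr(X\rho^{-1}X)$.

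\subsection{Rotated Petz maps}

We use the conventions of \cite{GW}:
\begin{align*}
R^t_{\Phi,\tau}(x)&\coloneqq\tau^{\frac12-it}\,\Phi^\dagger\big(\Phi(\tau)^{-\frac12+it}\,x\,\Phi(\tau)^{-\frac12-it}\big)\,\tau^{\frac12+it},\\
R^u_{\Phi,\tau}&\coloneqq\int_\R R^t_{\Phi,\tau}\,\frac{\pi\,dt}{2\cosh^2(\pi t)} .
\end{align*}
These are channels on the support of $\Phi(\tau)$, extended arbitrarily to the whole output space. They send $\Phi(\tau)$ to $\tau$. By Petz's theorem, if $\Phi$ is reversible for $\rho$ and a faithful $\tau$, then the Petz map $R^0_{\Phi,\tau}$ recovers $\rho$.

\section{Recoverability for the Uhlmann fidelity}\label{sec:fid}

\subsection{Recoverability via the universal Petz map}

For a bipartite state, let
\[
G(\rho_{AB})\coloneqq\sqrt F(\rho_{AB},1_A\otimes\rho_B).
\]
Then $2\log G(\rho_{AB})=-\widetilde D_{1/2}(\rho_{AB}\|1_A\otimes\rho_B)$ is the conditional entropy $\widetilde H^\downarrow_{1/2}(A|B)_\rho$.

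Throughout this subsection, $\Phi$ is a channel from $B$ to $C$, and
\[
\tau\coloneqq\rho_B,\qquad\omega_{AC}\coloneqq\Phi(\rho_{AB}),\qquad\omega\coloneqq\Phi(\tau).
\]
We compare the two quantities
\[
\delta\coloneqq G(\omega_{AC})-G(\rho_{AB}),\qquad
\eta\coloneqq\tfrac12\left\|\rho_{AB}-R^u_{\Phi,\tau}(\omega_{AC})\right\|_1 .
\]
Let $k>0$ satisfy $\omega_{AC}\le k^2\,1_A\otimes\omega$. One can always take $k^2=\dim A$, and $k=1$ if $A$ is classical. After restricting $B$ and $C$ to supports, we may assume that $\tau$ and $\omega$ are invertible. The traces $\tr\tau^2$ and $\tr\tau^3$ are taken on $B$.

Using the polar decomposition of $\tau^{1/2}\rho_{AB}^{1/2}$, choose an operator $\xi$ on $AB$ with
\[
\xi\xi^*=\rho_{AB},\qquad g\coloneqq\tau^{1/2}\xi\ge0 .
\]
Then $\tr g=G(\rho_{AB})$. On the output side we use the Fuchs--Caves operator \cite{FC95}
\[
\Lambda\coloneqq\omega^{-1/2}\big(\omega^{1/2}\omega_{AC}\,\omega^{1/2}\big)^{1/2}\omega^{-1/2}.
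\]
It satisfies $\Lambda\omega\Lambda=\omega_{AC}$ and $\tr(\Lambda\omega)=G(\omega_{AC})$. Operator monotonicity of the square root gives $0\le\Lambda\le k$.

\begin{lemma}\label{lem:amp}
The following inequality holds: $\|\xi-\Phi^\dagger(\Lambda)\tau^{1/2}\|_2^2\le2k\delta$.
\end{lemma}

\begin{proof}
Let $P$ be the support projection of $\Lambda$, and take inverses on the support. Since $\omega_{AC}=\Lambda\omega\Lambda$, we have $\|(1-P)U\xi\|_2^2=\tr((1-P)\omega_{AC})=0$. Therefore
\[
\big\|\Lambda^{-1/2}U\xi-\Lambda^{1/2}U\tau^{1/2}\big\|_2^2=\tr(\Lambda^{-1}\omega_{AC})+\tr(\Lambda\omega)-2\tr g=2\delta .
\]
Multiply the operator inside the norm on the left by $U^*\Lambda^{1/2}$, which has norm at most $\sqrt k$.
\end{proof}

The next lemma is the main step. It uses that the second argument of the fidelity is the marginal of the first, which is the general form of \eqref{eq:PF}. Interpolation on a strip is the method of \cite{Wil15,JRSWW18}. As in \cite{Yang26}, we apply the Poisson formula directly to a scalar function. The function below carries an extra weight $\tau$ and is evaluated at the center of the strip.

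\begin{lemma}\label{lem:weighted}
There is an operator $N$ on $B$ such that
\[
0\le N\le4\tau,\qquad\eta^2\le\tr N,\qquad\tr(\tau N)\le\pi\sqrt{2k\delta\tr\tau^3}.
\]
\end{lemma}

\begin{proof}
For $t\in\R$, define operators from $ACE$ to $AB$ by
\[
\xi_t\coloneqq\xi\,\tau^{it}U^*,\qquad\zeta_t\coloneqq\tau^{\frac12+it}\,U^*\omega^{-\frac12-it}\Lambda\,\omega^{\frac12+it}.
\]
Then $\xi_t\xi_t^*=\rho_{AB}$ and $\zeta_t\zeta_t^*=R^{-t}_{\Phi,\tau}(\omega_{AC})$. Both states have marginal $\tau$ on $B$, so
\begin{equation}\label{eq:norms}
\|\tau^{1/2}\xi_t\|_2^2=\|\tau^{1/2}\zeta_t\|_2^2=\tr g^2=\tr\tau^2 .
\end{equation}
The function
\[
\phi(z)\coloneqq\tr\big(g\,\tau^{\frac12+z}\,U^*\omega^{-z}\Lambda\,\omega^{z}U\,\tau^{\frac12-z}\big)
\]
is entire and bounded on the strip $|\RE z|\le1/2$. Since $g$ and $\Lambda$ are Hermitian, $\phi(-\bar z)=\overline{\phi(z)}$. Hence $\RE\phi$ takes the same values on the two boundary lines, and the Poisson formula for the strip reads
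\[
\phi(0)=\int_\R\RE\phi(\tfrac12+it)\,\frac{dt}{\cosh(\pi t)} .
\]
From $\xi^*\tau^{1/2}=g$ we get $\tr(\xi_t^*\tau\zeta_t)=\phi(\frac12+it)$. Together with \eqref{eq:norms}, this yields
\begin{align}
\int_\R\|\tau^{1/2}(\xi_t-\zeta_t)\|_2^2\,\frac{dt}{\cosh(\pi t)}
&=2\tr g^2-2\phi(0)\notag\\
&=2\tr\big(g\tau^{1/2}(\xi-\Phi^\dagger(\Lambda)\tau^{1/2})\big)
\le2\sqrt{2k\delta\tr\tau^3}.\label{eq:weighted}
\end{align}
The last step uses the Cauchy--Schwarz inequality, Lemma~\ref{lem:amp}, and $\|\tau^{1/2}g\|_2^2=\|\tau\xi\|_2^2=\tr\tau^3$.

Now set
\[
N\coloneqq\int_\R\tr_A\big[(\xi_t-\zeta_t)(\xi_t-\zeta_t)^*\big]\frac{\pi\,dt}{2\cosh^2(\pi t)} .
\]
The bound $(\xi_t-\zeta_t)(\xi_t-\zeta_t)^*\le2\xi_t\xi_t^*+2\zeta_t\zeta_t^*$ gives $N\le4\tau$. The weight is an even probability density, so $\eta^2\le\tr N$ follows by convexity from $\frac12\|\xi_t\xi_t^*-\zeta_t\zeta_t^*\|_1\le\|\xi_t-\zeta_t\|_2$. The bound on $\tr(\tau N)$ follows from \eqref{eq:weighted} and $\cosh\ge1$.
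\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho_{AB}$ be a state and $\Phi$ a channel on $B$, with all systems finite-dimensional. Let $\tau,\delta,\eta,k$ be as above, and let $d$ be the rank of $\tau$. Then
\begin{align}
\delta&\ge\frac{\eta^8}{32\pi^2k\,d^2\tr\tau^3},\label{eq:eight}\\
\delta&\ge\frac{\eta^4}{2\pi^2k\,\|\tau^{-1}\|_\infty^2\tr\tau^3},\label{eq:four}
\end{align}
where the inverse is taken on the support. Moreover, for every $s>0$,
\begin{equation}\label{eq:tail}
\eta^2\le\frac{\pi\sqrt{2k\delta}}{s}+4\tr\big(\tau\,1_{[0,s)}(\tau)\big).
\end{equation}
\end{theorem}

\begin{proof}
The operator $N$ of Lemma~\ref{lem:weighted} satisfies $(\tr N)^2\le d\tr N^2\le4d\tr(\tau N)$, which gives \eqref{eq:eight}. It also satisfies $\tr N\le\|\tau^{-1}\|_\infty\tr(\tau N)$, which gives \eqref{eq:four}. For \eqref{eq:tail}, use $1\le\tau/s+1_{[0,s)}(\tau)$, $N\le4\tau$ and $\tr\tau^3\le1$.
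\end{proof}

\subsection{Consequences for pairs of states and Markov chains}

\begin{cor}\label{cor:pair}
Let $\rho,\sigma$ be states on a $d$-dimensional space, let $\tau=(\rho+\sigma)/2$, and let $\Phi$ be a channel with finite-dimensional output. Set
\[
\eta\coloneqq\tfrac12\|\rho-R^u_{\Phi,\tau}(\Phi(\rho))\|_1=\tfrac12\|\sigma-R^u_{\Phi,\tau}(\Phi(\sigma))\|_1 .
\]
Then
\[
J(\Phi(\rho),\Phi(\sigma))-J(\rho,\sigma)\ \ge\ \max\left\{\frac{\eta^8}{224\,d^2},\ \frac{\eta^4}{14\,\|\tau\|_\infty^2\|\tau^{-1}\|_\infty^2}\right\}.
\]
\end{cor}

\begin{proof}
The two errors agree because $\tau$ is recovered exactly. Apply Theorem~\ref{thm:main} with $k=1$ to
\begin{equation}\label{eq:cq}
\rho_{AB}=\tfrac12\ket0\bra0\otimes\rho+\tfrac12\ket1\bra1\otimes\sigma ,
\end{equation}
for which $G(\rho_{AB})=J(\rho,\sigma)/\sqrt2$. Then use $\tr\tau^3\le\|\tau\|_\infty^2\le1$, $16\sqrt2\pi^2<224$ and $\sqrt2\pi^2<14$.
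\end{proof}

The same argument applies to a finite ensemble $\{p_i,\rho_i\}$ with average $\tau$, for which $G=\sum_i\sqrt{p_i}\sqrt F(\rho_i,\tau)$.

\begin{cor}\label{cor:markov}
A finite-dimensional state $\rho_{ABC}$ satisfies $\widetilde H^\downarrow_{1/2}(A|BC)_\rho=\widetilde H^\downarrow_{1/2}(A|B)_\rho$ if and only if it is a quantum Markov chain, that is, $\rho_{ABC}=R(\rho_{AB})$ for some channel $R$ from $B$ to $BC$.
\end{cor}

\begin{proof}
For one direction, apply Theorem~\ref{thm:main} to the partial trace over $C$. The other direction is data processing.
\end{proof}

\begin{cor}\label{cor:sep}
Let $\Phi$ be a channel between separable Hilbert spaces and let $\rho,\sigma$ be density operators. Then $J(\Phi(\rho),\Phi(\sigma))=J(\rho,\sigma)$ if and only if $\Phi$ is reversible for $\rho$ and $\sigma$.
\end{cor}

\begin{proof}
Suppose that $J$ is preserved, and let $\rho_{AB}$ be as in \eqref{eq:cq}. Let $P_n$ be nonzero finite-rank spectral projections of $\tau$ increasing to its support. Put $c_n=\tr(P_n\tau)$ and $\rho^n_{AB}=P_n\rho_{AB}P_n/c_n$. On the output space, take finite-rank projections $Q_n\uparrow1$ and a unit vector $e$ in the range of $Q_1$, and define
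\[
\Theta_n(x)=Q_nxQ_n+\tr((1-Q_n)x)\ket e\bra e .
\]
Then $\rho^n_{AB}\to\rho_{AB}$ and $\Theta_n\Phi(\rho^n_{AB})\to\Phi(\rho_{AB})$ in trace norm.

Let $\delta_n$, $\eta_n$ and $R_n$ be the loss, the error and the universal recovery map for the finite-dimensional state $\rho^n_{AB}$ and the channel $\Theta_n\Phi$. The fidelity is continuous, so $\delta_n\to0$. By \eqref{eq:tail}, $\limsup_n\eta_n^2\le4\tr(\tau1_{[0,s)}(\tau))$ for every $s>0$. Thus $\eta_n\to0$.

The channels $\Psi_n=R_n\Theta_n$ therefore satisfy $\Psi_n\Phi(\rho)\to\rho$ and $\Psi_n\Phi(\tau)\to\tau$. Lower semicontinuity and data processing give
\[
D(\rho\|\tau)\le\liminf_nD(\Psi_n\Phi(\rho)\|\Psi_n\Phi(\tau))\le D(\Phi(\rho)\|\Phi(\tau))\le D(\rho\|\tau)\le\log2 .
\]
By Petz's theorem, one channel recovers $\rho$ and $\tau$, and hence also $\sigma=2\tau-\rho$. The converse is data processing.
\end{proof}

\begin{rem}
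Let $\tau$ be faithful and finite-dimensional. Yamagata \cite[Theorem 4]{Yam26} showed that the minimal sufficient $*$-algebra is the smallest one that contains the square-root likelihood ratios and is invariant under $x\mapsto\tau x\tau^{-1}$. When the reference state is the midpoint, the invariance is automatic. Indeed, by \eqref{eq:lik} the trace-preserving conditional expectation onto the unital algebra generated by $\Lambda_\rho$ and $\Lambda_\sigma$ preserves $J$, so this algebra is already sufficient.
\end{rem}

\section{Reversibility for measured divergences and monotone metrics}\label{sec:two}

In this section $\rho$ and $\sigma$ are faithful states in finite dimensions. The states $\Phi(\rho)$ and $\Phi(\sigma)$ then have the same support, and we restrict $C$ to it.

\subsection{A Perron--Frobenius criterion}

\begin{lemma}\label{lem:PF}
Let $\N\subset B(C)$ be a unital $*$-subalgebra, and let $\N'$ be the commutant of $\N\otimes1_E$ in $B(C\otimes E)$. Let $\V$ be a real vector space of pairs $(X_0,X_1)$ of Hermitian operators on $C\otimes E$ such that:
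\begin{enumerate}
\item[a)] $\V$ contains $(U\rho U^*,U\sigma U^*)$ and $(\Phi(\rho)\otimes1,\Phi(\sigma)\otimes1)$;
\item[b)] $(yX_0y^*,yX_1y^*)\in\V$ for all $(X_0,X_1)\in\V$ and $y\in\N'$;
\item[c)] if $(X_0,X_1)\in\V$ and $X_0,X_1\ge0$, then $\ker X_0=\ker X_1$, and this subspace is invariant under $\N$.
\end{enumerate}
Then $\Phi$ is reversible for $\rho$ and $\sigma$.
\end{lemma}

\begin{proof}
Average the second pair in a) over the unitary group of $\N'$. This gives a pair $(Y_0,Y_1)\in\V$ of positive definite elements of $\N$.

We claim that every pair in $\V$ has the form $(Y_0z,Y_1z)$ with $z=z^*\in\N'$. Suppose that $X_i=eX_ie$ for $i=0,1$ and a projection $e\in\N'$, and argue by induction on the rank of $e$. The case $e=0$ is trivial. Otherwise, let $c$ be the largest real number with $X_i-cY_ie\ge0$ for both $i$. By b), these two operators form a pair in $\V$. By c), they have a common support projection $e'\le e$, which lies in $\N'$. Maximality of $c$ forces $e'\ne e$. The induction hypothesis applied to this pair proves the claim.

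In particular, $U\rho U^*=Y_0z$ and $U\sigma U^*=Y_1z$, and necessarily $z\ge0$. The operator $z_C=\tr_Ez$ commutes with $\N$ and satisfies $\Phi(\rho)=Y_0z_C$ and $\Phi(\sigma)=Y_1z_C$. Hence it is invertible. The channel
\[
x\mapsto z^{1/2}\big(z_C^{-1/2}xz_C^{-1/2}\otimes1_E\big)z^{1/2}
\]
sends $Y_iz_C$ to $Y_iz$. Compose it with a channel that undoes the isometry $U$.
\end{proof}

\subsection{Reversibility for measured R\'enyi divergences}

\begin{theorem}\label{thm:measured}
Let $\rho,\sigma$ be faithful states and $\Phi$ a channel, in finite dimensions. Let $\alpha,\beta\in[1/2,\infty)$, not both equal to $1/2$. Then $\Phi$ is reversible for $\rho$ and $\sigma$ if and only if
\[
D_\alpha^{\mathbb M}(\Phi(\rho)\|\Phi(\sigma))=D_\alpha^{\mathbb M}(\rho\|\sigma)\quad\text{and}\quad
D_\beta^{\mathbb M}(\Phi(\sigma)\|\Phi(\rho))=D_\beta^{\mathbb M}(\sigma\|\rho).
\]
\end{theorem}

\begin{proof}
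Reversibility implies the equalities by data processing. For the converse, we may assume by symmetry that $\alpha>1/2$.

Let $w,w'>0$ on $C$ attain \eqref{eq:BFT} for the two output divergences. Measured divergences are invariant under isometries. The two equalities therefore say that $w\otimes1$ and $w'\otimes1$ attain \eqref{eq:BFT} for $D^{\mathbb M}_\alpha(U\rho U^*\|U\sigma U^*)$ and $D^{\mathbb M}_\beta(U\sigma U^*\|U\rho U^*)$. The derivative vanishes at each of these four maximizers, so both pairs in a) belong to
\[
\V\coloneqq\{(X_0,X_1):\ X_1=T_{\alpha,w}(X_0),\ X_0=T_{\beta,w'}(X_1)\}.
\]
Let $\N$ be the unital $*$-algebra generated by $w$ and $w'$. Condition b) is clear from \eqref{eq:frechet}.

For c), let $(X_0,X_1)\in\V$ be positive and let $v\in\ker X_1$. By \eqref{eq:frechet}, $(w+\lambda)^{-1}v\in\ker X_0$ for all $\lambda>0$. These resolvents span all functions of $w$, so $v$ and $wv$ lie in $\ker X_0$. In the same way, $(w'+\lambda)^{-1}\ker X_0\subset\ker X_1$ for $\lambda$ in the support of $\nu_\beta$. Comparing dimensions, the two kernels coincide. They are invariant under $w$ and under a resolvent of $w'$, and hence under $\N$. Now apply Lemma~\ref{lem:PF}.
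\end{proof}

For noncommuting states, neither equality can be dropped, because an optimal measurement satisfies one of them. For the same reason the case $\alpha=\beta=1/2$, in which both equalities concern $F(\rho,\sigma)$, must be excluded.

\subsection{Reversibility for monotone metrics}

\begin{theorem}\label{thm:metric}
Let $\gamma$ be a normalized monotone metric other than the RLD metric. Let $\rho,\sigma$ be faithful states and $\Phi$ a channel, in finite dimensions, and put $X=\rho-\sigma$. Then $\Phi$ is reversible for $\rho$ and $\sigma$ if and only if
\[
\gamma_{\Phi(\rho)}(\Phi(X))=\gamma_\rho(X)\quad\text{and}\quad\gamma_{\Phi(\sigma)}(\Phi(X))=\gamma_\sigma(X).
\]
\end{theorem}

\begin{proof}
If $Z$ solves \eqref{eq:stat}, then $UZU^*$ solves the same equation for $U\rho U^*$ and $UXU^*$. Hence $\gamma^s_{U\rho U^*}(UXU^*)=\gamma^s_\rho(X)$. Restricting the supremum in \eqref{eq:metricvar} to operators on $C$ shows that each $\gamma^s$ obeys data processing. In particular, reversibility implies the equalities.

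Conversely, assume both equalities. The measure in \eqref{eq:metric} has $\mu((0,1))>0$, so both also hold for $\gamma^s$ at some $s\in(0,1)$. Let $Z_0,Z_1\in B(C)$ attain $\gamma^s_{\Phi(\rho)}(\Phi(X))$ and $\gamma^s_{\Phi(\sigma)}(\Phi(X))$. The equalities say that $Z_0\otimes1$ and $Z_1\otimes1$ are maximizers for the dilated states. By \eqref{eq:stat}, both pairs in a) belong to
\[
\V\coloneqq\{(X_0,X_1):\ X_0-X_1=sX_iZ_i+(1-s)Z_iX_i\ \text{ for }i=0,1\}.
\]
Let $\N$ be the unital $*$-algebra generated by $Z_0$ and $Z_1$. Condition b) is clear.

For c), let $(X_0,X_1)\in\V$ be positive and let $v\in\ker X_i$. The $i$th equation gives $\bra v(X_0-X_1)\ket v=0$, so $v\in\ker X_{1-i}$. Thus the kernels agree. Applying the $i$th equation and its adjoint to $v$ now gives $sX_iZ_iv=0$ and $(1-s)X_iZ_i^*v=0$. Since $0<s<1$, the common kernel is invariant under $\N$. Lemma~\ref{lem:PF} applies.
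\end{proof}

\begin{cor}\label{cor:convex}
Let $\mathbb D$ be a function on pairs of faithful finite-dimensional states such that
\[
\mathbb D(\rho+\eps X\|\rho)=c\,\eps^2\gamma_\rho(X)+o(\eps^2)\qquad(\eps\downarrow0),
\]
where $c>0$ is a constant and $\gamma$ is a normalized monotone metric other than the RLD metric. Suppose that a channel $\Phi$ preserves $\mathbb D$ on all pairs from a convex set $\mathcal C$ of faithful states. Then $R^0_{\Phi,\sigma}(\Phi(\rho))=\rho$ for all $\rho,\sigma\in\mathcal C$.
\end{cor}

\begin{proof}
Expand $\mathbb D$ at both ends of the segment from $\rho$ to $\sigma$, and apply Theorem~\ref{thm:metric} and Petz's theorem.
\end{proof}

In particular, the failure of the SLD Fisher information found in \cite{GLMR24} cannot occur for convex families of faithful states.

\begin{exam}
The RLD metric is a true exception, as Matsumoto's reverse test shows \cite{Mat13}. Let $\rho,\sigma$ be faithful and noncommuting, with spectral decomposition $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_jr_jP_j$. Put $q_j=\tr(\sigma P_j)$ and $p_j=r_jq_j$. The classical-to-quantum channel $j\mapsto\sigma^{1/2}P_j\sigma^{1/2}/q_j$ maps $(p,q)$ to $(\rho,\sigma)$. At the point of the segment with weight $t$ on $p$, the RLD metric equals $\sum_jq_j(r_j-1)^2/(1-t+tr_j)$ both before and after the channel. The channel is not reversible, since otherwise $\rho$ and $\sigma$ could be broadcast \cite{BCFJS96}.

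This channel also preserves $\widetilde D_\infty$ for every pair on the segment. So Corollary~\ref{cor:pair} has no analogue at the other endpoint excluded in \cite{GW}.
\end{exam}

\section{Optimality and von Neumann algebras}\label{sec:sharp}

We look for a map $T$ of the form \eqref{eq:PF} with an approximate fixed point that is far from every multiple of $\tau$. The model is an electrical network in which a small current flows between two heavy vertices and the voltage drops across many light ones. In this section $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\subsection{A completely positive map on a weighted graph}

Fix an integer $n\ge2$ and numbers $\eps,\kappa\in(0,1/6]$. Let $\theta=(1+\sqrt5)/2$ and $b=3/2$, so that $b<\theta<b^2$.

Build a tree from a root of height $n$. A vertex of height $m\ge2$ has two children, of heights $m-1$ and $m-2$. A vertex of height $1$ has one child, of height $0$. The vertices of height $0$ are the leaves. Let $f_0=f_1=1$ and $f_m=f_{m-1}+f_{m-2}$, so that $f_m\asymp\theta^m$. There are $f_{n-m}$ vertices of height $m$, and the subtree of each has $f_m$ leaves. The total number of leaves is $M\coloneqq f_n$. Give the root weight $\theta^n$, and give every other vertex of height $m$ weight $b^m$.

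Take two copies $\mathsf T_\pm$ of this tree, with roots $o_\pm$. For each leaf $\ell$, add a \emph{bridge vertex} $\ell_0$ of weight $\eps$, adjacent to the two copies $\ell_+$ and $\ell_-$. The resulting graph is bipartite and has maximum degree at most $3$. Its vertex set $V$ has size $\asymp M$. Since $b<\theta$, its total weight is $Z\asymp M$. Let $\tau$ be the diagonal state on $\mathbb C^V$ whose entries $\tau_x$ are the weights divided by $Z$. Then $\tau_{o_\pm}\gtrsim1$, and
\begin{equation}\label{eq:sepn}
\tau_y/\tau_z\notin(\tfrac23,\tfrac32)\quad\text{if $y\ne z$ are neighbors of the same vertex of $\mathsf T_\pm$.}
\end{equation}

Define a real symmetric matrix $l$, supported on the edges, by
\[
l_{xy}=\begin{cases}\kappa\min(\tau_x,\tau_y)&\text{on edges of }\mathsf T_\pm,\\ \frac16\min(\tau_x,\tau_y)=\eps/(6Z)&\text{on edges at bridge vertices.}\end{cases}
\]
Every row and column of $\tau^{-1}l$ has at most three nonzero entries, each at most $1/6$. Hence $\|\tau^{-1}l\|_\infty\le1/2$, that is, $l^2\le\tau^2/4$. Put
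\[
h\coloneqq(\tau^2-l^2)^{1/2},\quad H\coloneqq\tau^{-1/2}h\tau^{-1/2},\quad L\coloneqq\tau^{-1/2}l\tau^{-1/2},\quad\Lambda_\pm\coloneqq H\pm L .
\]
Operator monotonicity of the square root gives $\frac{\sqrt3}2\le H\le1$ and $\|L\|_\infty\le\frac12$, so $\frac13\le\Lambda_\pm\le\frac32$. The map
\[
T(X)\coloneqq HXH+LXL=\tfrac12(\Lambda_+X\Lambda_++\Lambda_-X\Lambda_-)
\]
is completely positive and self-adjoint for the Hilbert--Schmidt inner product. It fixes $\tau$, because $h^2+l^2=\tau^2$. For Hermitian $X$, let
\[
\E(X)\coloneqq\tr\big(X(X-T(X))\big),\qquad u_x\coloneqq X_{xx}/\tau_x ,
\]
and let $\bar u_\pm$ be the average of $u$ over the leaves of $\mathsf T_\pm$.

The next proof writes $\E$ as a sum of squares, in the spirit of the representation of KMS-symmetric generators by derivations \cite{VW23}. It then uses the standard flow bound for electrical networks \cite[Chapter 2]{LP16}.

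\begin{lemma}\label{lem:hardy}
For every Hermitian $X$, we have $\E(X)\ge0$ and $|\bar u_\pm-u_{o_\pm}|^2\lesssim M\kappa^{-2}\,\E(X)$.
\end{lemma}

\begin{proof}
Let $r_{xy}=\tau_y/\tau_x$. For $Q\in\{H,L\}$ and $s\ge0$, define $Q(s)_{xy}=Q_{xy}e^{-sr_{xy}}$ and $\widetilde Q(s)_{xy}=r_{xy}Q(s)_{xy}$. We first show that
\begin{equation}\label{eq:sos}
\E(X)=\sum_{Q\in\{H,L\}}\int_0^\infty\|Q(s)X-X\widetilde Q(s)\|_2^2\,ds .
\end{equation}
Both $\int Q(s)^*Q(s)\,ds$ and $\int\widetilde Q(s)\widetilde Q(s)^*\,ds$ have entries $(Q\tau Q)_{xy}/(\tau_x+\tau_y)$. Summing over $Q$ gives $\frac12 1$, since $T(\tau)=\tau$. The square terms in \eqref{eq:sos} therefore add up to $\tr X^2$. The cross term is
\[
\int_0^\infty\tr\big(XQ(s)^*X\widetilde Q(s)\big)ds=\sum_{x,y,z,w}X_{xy}Q_{yz}X_{zw}Q_{wx}\,\frac{\tau_x\tau_z}{\tau_x\tau_z+\tau_y\tau_w}.
\]
After the relabeling $x\leftrightarrow y$, $z\leftrightarrow w$, its complex conjugate is the same sum with numerator $\tau_y\tau_w$. So twice its real part is $\tr(XQXQ)$. This proves \eqref{eq:sos}, and in particular $\E\ge0$.

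Let $xy$ be an edge of $\mathsf T_\pm$ and put $r=r_{xy}$. The $(x,y)$ entry of $L(s)X-X\widetilde L(s)$ is
\[
L_{xy}\tau_y(u_y-u_x)e^{-sr}+\sum_{z\sim x,\,z\ne y}L_{xz}X_{zy}e^{-sr_{xz}}-\sum_{z\sim y,\,z\ne x}r_{zy}X_{xz}L_{zy}e^{-sr_{zy}} .
\]
The two sums involve at most four distinct rates $r_i$. By \eqref{eq:sepn}, each satisfies $|r-r_i|/(r+r_i)\ge1/5$. By the Cauchy determinant formula, the squared distance in $L_2(0,\infty)$ from $e^{-sr}$ to the span of the $e^{-sr_i}$ is
\[
\frac1{2r}\prod_i\Big(\frac{r-r_i}{r+r_i}\Big)^2\ge\frac{5^{-8}}{2r}.
\]
Since $L_{xy}^2\tau_y^2/r=l_{xy}^2$, keeping only these entries in \eqref{eq:sos} gives
\begin{equation}\label{eq:classical}
\E(X)\gtrsim\sum_{xy\text{ edge of }\mathsf T_\pm}l_{xy}^2(u_x-u_y)^2 .
\end{equation}

For a non-root vertex $x$ of a tree, let $x'$ be its parent and $m(x)$ its height. Then $l_{xx'}=\kappa b^{m(x)}/Z$. Telescoping along the paths from the leaves to the root,
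\[
\bar u_\pm-u_{o_\pm}=\sum_{x\in\mathsf T_\pm\setminus\{o_\pm\}}\frac{f_{m(x)}}M\,(u_x-u_{x'}).
\]
The lemma follows from the Cauchy--Schwarz inequality and \eqref{eq:classical}, because
\[
\sum_x\frac{f_{m(x)}^2}{M^2\,l_{xx'}^2}\lesssim\frac1{\kappa^2}\sum_{m<n}\frac{f_{n-m}f_m^2}{b^{2m}}\lesssim\frac{\theta^n}{\kappa^2}\sum_{m\ge0}\Big(\frac\theta{b^2}\Big)^m\lesssim\frac M{\kappa^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
There is an absolute constant $K\ge1$ with the following property. Let $\eps\le1/(6K)$, $\kappa=K\eps$ and $\lambda=K\eps^2/M$. Then some Hermitian $X$ satisfies
\[
-\tau\le X\le\tau,\qquad-2\lambda\tau\le T(X)-X\le2\lambda\tau,\qquad\bar u_+-\bar u_-\ge1 .
\]
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $K$. Let $S$ be the diagonal matrix equal to $-1$ on $\mathsf T_-$ and to $1$ elsewhere. Put $X_0=S\tau$, $h'=ShS$ and $l'=SlS$. Then
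\[
\E(X_0)=\tr(h^2+l^2)-\tr(h'h)-\tr(l'l)=\tfrac12\|h-h'\|_2^2+\tfrac12\|l-l'\|_2^2 .
\]
From $h^2+l^2=h'^2+l'^2$ we obtain
\[
h(h-h')+(h-h')h'=-h\big[h^{-1}l(l-l')\big]-\big[(l-l')l'h'^{-1}\big]h' .
\]
Left multiplication $\mathsf L$ by $h$ and right multiplication $\mathsf R$ by $h'$ are commuting positive definite operators on Hilbert--Schmidt space. So $(\mathsf L+\mathsf R)^{-1}\mathsf L$ and $(\mathsf L+\mathsf R)^{-1}\mathsf R$ are contractions. Also $h^{-1}l$ and $l'h'^{-1}$ are contractions, because $l^2\le h^2$. Hence $\|h-h'\|_2\le2\|l-l'\|_2$. The matrix $l-l'$ has $2M$ nonzero entries, each equal to $\eps/(3Z)$. Therefore
\[
\E(X_0)\lesssim\eps^2/M .
\]

Now define
\[
X\coloneqq\lambda(\lambda+1-T)^{-1}(X_0)=\sum_{j\ge0}\frac{\lambda}{(1+\lambda)^{j+1}}\,T^j(X_0).
\]
Each $T^j(X_0)$ lies between $-\tau$ and $\tau$, and so does the average $X$. The second claim follows from $T(X)-X=\lambda(X-X_0)$.

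On Hermitian matrices $1-T$ is positive semidefinite, by Lemma~\ref{lem:hardy}. The spectral theorem gives $\E(X)\le\E(X_0)$ and $\|X-X_0\|_2^2\le\E(X_0)/\lambda\lesssim1/K$. Since $\tau_{o_\pm}\gtrsim1$, it follows that $|u_{o_\pm}\mp1|\lesssim K^{-1/2}$. Lemma~\ref{lem:hardy} gives $|\bar u_\pm-u_{o_\pm}|\lesssim\eps/\kappa=1/K$. For $K$ large, $\bar u_+\ge\frac12$ and $\bar u_-\le-\frac12$.
\end{proof}

\subsection{Optimality of the recovery estimate}

\begin{theorem}\label{thm:sharp}
There are constants $C_0,d_0,\eta_0>0$ such that the following holds for all $d\ge d_0$ and $0<\eta\le\eta_0$. There are faithful states $\rho_\pm$ on a space of dimension at most $d$, and a partial trace $\Phi$ over one qubit, such that
\begin{align}
J(\Phi(\rho_+),\Phi(\rho_-))-J(\rho_+,\rho_-)&\le C_0\,\eta^8/d^2,\label{eq:sharp1}\\
\tfrac12\|\rho_+-\rho_-\|_1-\tfrac12\|\Phi(\rho_+)-\Phi(\rho_-)\|_1&\ge2\eta .\label{eq:sharp2}
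\end{align}
In particular, $\max_\pm\frac12\|\rho_\pm-R(\Phi(\rho_\pm))\|_1\ge\eta$ for every channel $R$.
\end{theorem}

\begin{proof}
Fix $K$, and take $\kappa,\lambda,X$ as in Lemma~\ref{lem:approx}. For $j=0,1$, put
\[
\tau^{(j)}\coloneqq\tfrac12\tau+\tfrac{(-1)^j}4X,\qquad\text{so that}\qquad\tfrac14\tau\le\tau^{(j)}\le\tfrac34\tau .
\]
On $\mathbb C^V\otimes\mathbb C^2$, define
\[
\hat\tau\coloneqq\tau^{(0)}\oplus\tau^{(1)},\qquad\rho_\pm\coloneqq\Lambda_\pm\hat\tau\Lambda_\pm ,
\]
and let $\Phi$ trace out the qubit. Then $\Phi(\rho_\pm)=\Lambda_\pm\tau\Lambda_\pm=\tau\pm(H\tau L+L\tau H)$. The diagonal sign matrix of the bipartition of the graph commutes with $\tau$ and $H$ and anticommutes with $L$. Hence $\tr(H\tau L)=0$, and $\rho_\pm$ are faithful states.

\emph{The change in fidelity.} The midpoint of the outputs is $\tau$. By \eqref{eq:lik},
\[
J(\Phi(\rho_+),\Phi(\rho_-))=\tr(\tau\Lambda_+)+\tr(\tau\Lambda_-)\le2 .
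\]
The midpoint of the inputs is $T(\hat\tau)=\hat\tau^{1/2}(1+Y)\hat\tau^{1/2}$, where $Y$ is Hermitian. Lemma~\ref{lem:approx} and $\tau\le4\tau^{(j)}$ give $\|Y\|_\infty\le2\lambda\le1$. Moreover $\Phi(\hat\tau^{1/2}Y\hat\tau^{1/2})=T(\tau)-\tau=0$.

Apply \eqref{eq:uhl} to $\Lambda_\pm\hat\tau^{1/2}$ and $\hat\tau^{1/2}(1+Y)^{1/2}$, and use $\sqrt{1+y}\ge1+y/2-y^2/2$ for $|y|\le1$. The term linear in $Y$ vanishes, because $\Lambda_\pm$ acts only on $\mathbb C^V$. Thus
\[
\sqrt F(\rho_\pm,T(\hat\tau))\ge\tr\big(\hat\tau^{1/2}\Lambda_\pm\hat\tau^{1/2}(1+Y)^{1/2}\big)\ge(1-2\lambda^2)\tr(\tau\Lambda_\pm).
\]
Summing over the two signs,
\begin{equation}\label{eq:lossJ}
J(\Phi(\rho_+),\Phi(\rho_-))-J(\rho_+,\rho_-)\le4\lambda^2\lesssim\eps^4/M^2 .
\end{equation}

\emph{The change in trace distance.} Define partial isometries from the span of the bridge vertices into the span of the leaves by
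\[
v\coloneqq\sum_\ell\frac{\ket{\ell_+}+\ket{\ell_-}}{\sqrt2}\bra{\ell_0},\qquad v'\coloneqq\sum_\ell\frac{\ket{\ell_+}-\ket{\ell_-}}{\sqrt2}\bra{\ell_0}.
\]
With $a=\sqrt{2\eps}/6$, we have $\|L-a(v+v^*)\|_\infty\le3\kappa\lesssim\eps$, and so $\|L\|_\infty\lesssim\sqrt\eps$. Let $0\le\tau'\le\tau$. By H\"older's inequality and $\tr T(\tau)=1$,
\begin{align*}
\|(1-H)\tau'\|_1^2&\le\tr(\tau(1-H)^2)\le\tr(\tau(1-H^2))=\tr(\tau L^2)\lesssim\eps,\\
\|\tau'v^*\|_1^2&\le\tr(\tau v^*v)=M\eps/Z\le\eps .
\end{align*}
It follows that
\begin{equation}\label{eq:lead}
\|H\tau'L-a\tau'v\|_1\lesssim\eps .
\end{equation}
Since $\tau v=v/Z$, the output states satisfy
\[
\tfrac12\|\Phi(\rho_+)-\Phi(\rho_-)\|_1=\|H\tau L+L\tau H\|_1\le2aM/Z+O(\eps).
\]

For the input states, let $v_j=(4v+(-1)^jv')/\sqrt{17}$. Then $\|v_j+v_j^*\|_\infty=1$ and $vv_j=0$. Testing the $j$th block against $v_j+v_j^*$ and using \eqref{eq:lead},
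\begin{align*}
\tfrac12\|\rho_+-\rho_-\|_1&=\sum_j\|H\tau^{(j)}L+L\tau^{(j)}H\|_1\ge2a\sum_j\RE\tr(\tau^{(j)}vv_j^*)-O(\eps)\\
&=\frac{2a}{\sqrt{17}}\Big(4\tr(\tau vv^*)+\tfrac12\RE\tr(Xvv'^*)\Big)-O(\eps).
\end{align*}
Here $\tr(\tau vv^*)=M/Z$ and $\RE\tr(Xvv'^*)=(\bar u_+-\bar u_-)M/(2Z)\ge M/(2Z)$. The right side is therefore at least $\frac{\sqrt{17}}4\cdot2aM/Z-O(\eps)$. Since $\sqrt{17}>4$ and $Z\asymp M$, there are absolute constants $c,\eps_0>0$ such that, for all $\eps\le\eps_0$ and $n\ge2$,
\begin{equation}\label{eq:losstr}
\tfrac12\|\rho_+-\rho_-\|_1-\tfrac12\|\Phi(\rho_+)-\Phi(\rho_-)\|_1\ge c\sqrt\eps .
\end{equation}

Choose $\eps=(2\eta/c)^2$, and choose the largest $n$ with $2|V|\le d$, so that $M\asymp d$. Then \eqref{eq:lossJ} and \eqref{eq:losstr} give \eqref{eq:sharp1} and \eqref{eq:sharp2}. The last assertion follows from \eqref{eq:sharp2} by the triangle inequality, because $R$ contracts the trace norm.
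\end{proof}

\subsection{Failure of reversibility in von Neumann algebras}

For normal states of a von Neumann algebra, $\sqrt F(\rho,\sigma)=\|h_\rho^{1/2}h_\sigma^{1/2}\|_1$, where $h_\rho,h_\sigma$ are the densities in the Haagerup $L_1$-space. Formula \eqref{eq:lik} holds with the same proof, and $J$ is defined by \eqref{eq:J}.

\begin{theorem}\label{thm:vN}
There are a unital inclusion of von Neumann algebras $\N\subset\M$ and faithful normal states $\rho_\pm$ on $\M$ such that
\[
J(\rho_+|_\N,\rho_-|_\N)=J(\rho_+,\rho_-),
\]
but no unital positive map $R:\M\to\N$ satisfies $\rho_\pm\circ R=\rho_\pm$ for both signs.
\end{theorem}

\begin{proof}
Fix $\eps=\eps_0$, and mark the objects of the previous proof with the index $n$. Let $\mathcal A$ be the $C^*$-algebra of bounded sequences $x=(x_n)$ with $x_n\in B(\mathbb C^{V_n})$. It contains the positive invertible elements $\Lambda_\pm=(\Lambda_{\pm,n})$. Along a free ultrafilter, define
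\[
\tau^{(j)}(x)=\lim_n\tr(\tau^{(j)}_nx_n),\qquad j=0,1 .
\]
These positive functionals extend normally to $\N=\mathcal A^{**}$. Embed $\N$ diagonally in $\M=\N\oplus\N$, and put
\[
\hat\tau=\tau^{(0)}\oplus\tau^{(1)},\qquad\rho_\pm=\hat\tau(\Lambda_\pm\,\cdot\,\Lambda_\pm).
\]
Since $\lambda_n\to0$, the midpoint of the states $\rho_\pm$ is exactly $\hat\tau$. As $\Lambda_\pm\in\N$, formula \eqref{eq:lik} shows that $J$ equals $\hat\tau(\Lambda_++\Lambda_-)$ both on $\M$ and on $\N$.

Testing against sequences of contractions shows that the norms of $\rho_+-\rho_-$ on $\M$ and on $\N$ are the limits of the corresponding trace norms. By \eqref{eq:losstr}, the norm on $\N$ is strictly smaller. A unital positive map is a contraction, so $R$ cannot exist.

It remains to make the states faithful. Let $p\in\N$ be the support of $\hat\tau|_\N$, which is also the support of each $\tau^{(j)}$. From $\rho_\pm\le2\hat\tau$ we get $(1-p)\Lambda_\pm p=0$, so $p$ commutes with $\Lambda_\pm$. Replacing $\N$ by $p\N p$ makes the states faithful and changes neither the fidelities nor the norms.
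\end{proof}

\section{Conclusion}

One Uhlmann fidelity cannot certify that a channel is reversible, but on separable Hilbert spaces the two fidelities with the midpoint can. In dimension $d$, an increase $\delta$ in their sum allows recovery with error of order $(d^2\delta)^{1/8}$, and this rate is optimal for large $d$ and small $d^2\delta$. The dependence on $d$ reflects the failure of the exact statement in general von Neumann algebras. For faithful states in finite dimensions, two values also suffice for measured R\'enyi divergences of orders in $(1/2,\infty)$ taken in opposite directions, and for every monotone metric except the RLD metric.

We have not obtained remainder terms for Theorems~\ref{thm:measured} and~\ref{thm:metric}. We also do not know whether preserving the fidelity for all pairs on a segment implies reversibility in every von Neumann algebra.

\end{document}
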